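# Finite State Channels with Rare or Full Feedback: A General Coding Theorem and Computability of the Capacity Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** No algorithm computes the capacity of a finite state channel (FSC) from its parameters. Boche, Schaefer, and Poor asked whether the capacity of a fixed computable FSC with known initial state is at least a computable real number. This paper shows that the answer depends on how often the receiver can report back. A coding theorem is proved for all FSCs, without any indecomposability assumption, in two regimes. The first is full output feedback. The second is rare feedback, where the number of prescheduled feedback instants tends to infinity, however slowly, and is sublinear in the block length. In both regimes the optimal probability of correct decoding converges to a step function of the rate, except possibly at $2^{|\mathcal S|}-1$ rates, where $\mathcal S$ is the state set. These rates include all steps and can be computed from the channel law and the positions of its zeros. Consequently, in both regimes the capacity and all $\varepsilon$-capacities of a computable FSC are computable real numbers. With a bounded number of feedback instants, and in particular without feedback, this fails: every non-negative real that is the limit superior of a computable rational sequence is the capacity of a rational FSC. Finally, the positive result cannot be made uniform in the channel. With rare or full feedback, deciding whether the capacity of a rational FSC exceeds a threshold is $\Pi^0_2$-complete.

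## 1. Introduction

A finite state channel (FSC) describes a medium whose hidden state is driven by the transmitted symbols. If the channel is indecomposable, its capacity is a limit of normalized mutual informations [3, 12]. In general, Gallager's lower and upper capacities differ, and the formula of Verdú and Han [24] optimizes over all input processes. The situation with feedback is similar. There is a general information spectrum formula [22], there are lower and upper bounds [17], and there are coding theorems for indecomposable channels [9] and compound channels [20]. The case of an arbitrary FSC with a known initial state is delicate, since a single input may change the channel irreversibly.

Several results show that the capacity cannot be computed from the parameters. Elkouss and Pérez-García [10] proved that it cannot be approximated for rational FSCs, and Agarwal [1] deduced that a class of finite-letter formulas cannot express it. Boche, Schaefer, and Poor [4] proved that it is not Banach-Mazur computable, already for binary alphabets and two states. Negative results for the feedback capacity are given in [14, 15].

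These results concern one algorithm for many channels. They leave open whether the capacity of each single computable FSC is a computable real number. This question is raised in [4], where it is answered affirmatively if the lower and upper capacities coincide. For countably infinite state sets the answer is negative [5].

Here we answer the question for the model of [4] and show that an arbitrarily small growing amount of feedback reverses the answer. Sections 2 and 3 introduce the framework. The receiver may report to the transmitter at $k_n$ prescheduled instants of a block of length $n$. We call the feedback *rare* if $k_n\to\infty$ and $k_n/n\to0$.

Section 4 contains the main result. To each nonempty set $T$ of states we attach an entropic quantity $c(T)$, called its level. With rare or full feedback, and at every rate $R>0$ that is not a level, the optimal probability of correct decoding converges. Its limit is the optimal probability of steering the state into a named set of level greater than $R$. Hence every $\varepsilon$-capacity is one of finitely many levels.

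Section 5 shows that the levels of a computable FSC are computable, and so are its capacities with rare or full feedback. For bounded $k_n$, including the case $k_n=0$ studied in [4], every non-negative limsup-computable number is the capacity of a rational FSC. That section also answers the decision problems posed as Questions 5 and 6 in [4].

The proofs draw on several earlier ideas. Restricting actions so that the set of possible states stays in a given family is standard in the qualitative analysis of partially observable decision processes [2]. Invariant measures of the belief process, and strategies that preserve supports, were used for expected average rewards by Venel and Ziliotto [23] and by Chatterjee, Saona, and Ziliotto [7]. The negative results use the equality test of Freivalds [11] and Condon and Lipton [8], see also [19], together with the hold and reset inputs of [10].

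*Notation:* Logarithms are to base 2, $H_2$ is the binary entropy function, $D(\cdot\|\cdot)$ is the relative entropy, and $a^+=\max\{a,0\}$.

## 2. Computability Framework

We recall the notions needed below and refer to [18, 21, 25] for details.

**Definition 1.** A real number $x$ is *computable* if there is a computable sequence of rationals $r_i$ with $|x-r_i|<2^{-i}$. It is *lower semicomputable*, *upper semicomputable*, or *limsup-computable* if it is the supremum, the infimum, or the limit superior, respectively, of a computable sequence of rationals.

A number that is both lower and upper semicomputable is computable, since the two approximations can be run until they are close. There are limsup-computable numbers that are not even limits of computable sequences [25]. The maximum of a computable continuous function on a probability simplex is computable, uniformly in the function [18].

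A statement is $\Pi^0_2$ if it has the form $\forall i\,\exists j$ followed by a decidable condition. Whether a given recursively enumerable set is infinite is a $\Pi^0_2$-complete problem. Whether a given uniformly enumerable sequence of sets has an infinite member is complete for the strictly larger class $\Sigma^0_3$ [21].

## 3. Finite State Channels with Feedback

### 3.1. Basic Definitions

An FSC consists of finite input, output, and state sets $\mathcal X,\mathcal Y,\mathcal S$ and a law $W(y,s'|x,s)$. The initial state $s_0$ is known to both terminals. The FSC is *computable* or *rational* if all values of $W$ are. Its *zero pattern* is the set of arguments at which $W$ vanishes. We write $W_s(y^N|x^N)$ for the probability of the output word $y^N$ when $x^N$ is sent from state $s$.

As in [17], we fix a map $\phi:\mathcal Y\to\mathcal Z$, and the encoder learns $\phi(y_t)$ after each channel use. The two main cases are a constant $\phi$, which reveals nothing, and an injective $\phi$.

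**Definition 2.** An $(n,M,k)$-*code* has at most $k$ *report instants* in $\{1,\dots,n\}$, fixed in advance. At a report instant $t$, the receiver sends the encoder a *report*, which is an arbitrary function of $y^t$. The input $x_t$ is a function of the message $m\in\{1,\dots,M\}$, of $\phi(y_1),\dots,\phi(y_{t-1})$, and of the reports sent before time $t$. The decoder estimates $m$ from $y^n$.

Let $\pi_n(R,k)$ be the largest probability of correct decoding of an $(n,\lceil2^{nR}\rceil,k)$-code with a uniform message. It is non-increasing in $R$. Given a sequence $(k_n)$ and $0\le\varepsilon<1$, the $\varepsilon$-*capacity* is
$$
C_\varepsilon=\sup\Big\{R\ge0:\ \liminf_{n\to\infty}\pi_n(R,k_n)\ge1-\varepsilon\Big\}.
$$
The *capacity* is $C=C_0$.

**Definition 3.** The feedback is

- *rare* if $k_n\to\infty$ and $k_n/n\to0$, with $\phi$ arbitrary;
- *full* if $\phi$ is injective;
- *bounded* if $\phi$ is constant and $k_n=k$ does not depend on $n$.

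The model of [4] is bounded feedback with $k=0$.

### 3.2. Upper Capacity

A *strategy* is a map $f:\mathcal Z^*\to\mathcal X$ that chooses the next input from the word of feedback symbols seen so far. The set $\mathbb F$ of strategies is compact and metrizable in the product topology. The *residual strategy* after $h\in\mathcal Z^*$ is $f^h(h')=f(hh')$.

The first $N$ outputs depend only on the restriction of $f$ to words of length less than $N$. These restrictions form a finite set $\mathbb F_N$. We put $W_s(y^N|f)=W_s(y^N|x^N)$, where $x^N$ is the input word that $f$ produces along $y^N$. For a distribution $P$ on $\mathbb F$ or $\mathbb F_N$, let $I_N(P|s)$ be the mutual information between $F\sim P$ and $Y^N\sim W_s(\cdot|F)$.

A nonempty set $\mathcal K$ of states is *closed* if no input can lead out of it. For such a set put
$$
\overline I_N(\mathcal K)=\max_{s\in\mathcal K}\max_P I_N(P|s).
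$$
Revealing the state at time $N$ gives $\overline I_{N+N'}\le\overline I_N+\overline I_{N'}+\log|\mathcal K|$. By subadditivity, the *upper capacity* of $\mathcal K$ satisfies
$$
\overline C(\mathcal K):=\lim_{N\to\infty}\frac{\overline I_N(\mathcal K)}N=\inf_N\frac{\overline I_N(\mathcal K)+\log|\mathcal K|}{N},\tag{1}
$$
cf. [12, Theorem 4.6.1] and [17]. No reports enter this definition.

### 3.3. Levels and Probing

For $T\subseteq\mathcal S$, $x\in\mathcal X$, and $z\in\mathcal Z$, let
$$
T[x,z]=\{s':\ W(y,s'|x,s)>0\text{ for some }s\in T\text{ and some }y\text{ with }\phi(y)=z\}.
$$
Iterating this along a strategy $f$ and a word $h$ gives a set $T[f,h]$. It consists of the states that can be reached from $T$ under $f$ with feedback word $h$.

Let $\mathcal A$ be a nonempty family of nonempty subsets of $\mathcal S$. An input $x$ is *safe* at $T\in\mathcal A$ if $T[x,z]\in\mathcal A\cup\{\emptyset\}$ for all $z$. The family is *safe* if each member has a safe input.

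A safe family defines the *guarded channel* $W^{\mathcal A}$. This is an FSC whose states are the pairs $(s,T)$ with $s\in T\in\mathcal A$. If the input is not safe at $T$, it is replaced by the first safe input in a fixed order of $\mathcal X$. With the resulting input $x$, the channel draws $(y,s')$ from $W(\cdot,\cdot|x,s)$, outputs $y$, and moves to $(s',T[x,\phi(y)])$. An encoder for $W$ can simulate $W^{\mathcal A}$, since it can track the second component itself.

**Definition 4.** Let $\gamma(\mathcal A)$ be the minimum of $\overline C(\mathcal K)$ over the closed sets $\mathcal K$ of $W^{\mathcal A}$. The *level* of a nonempty set $T\subseteq\mathcal S$ is
$$
c(T)=\max\{\gamma(\mathcal A):\ \mathcal A\text{ safe},\ T\in\mathcal A\}.\tag{2}
$$

The family of all nonempty sets is safe, so every level is defined. The levels depend on $W$ and $\phi$, but not on $s_0$.

**Definition 5.** A *probing procedure* starts in $s_0$ and chooses each input as a function of the previous outputs. Depending on the outputs, it stops at a bounded time $\tau\ge0$ and names a set $\hat T$. For a nonempty family $\mathcal T$ of nonempty subsets of $\mathcal S$, let
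$$
v(\mathcal T)=\sup\Pr\{S_\tau\in\hat T\},
$$
where the supremum is over all probing procedures that always name a member of $\mathcal T$. We put $v(\emptyset)=0$.

The function $v$ is monotone under inclusion of families.

### 3.4. Main Problem Formulation

We study the following questions.

> **Question 1:** What are the $\varepsilon$-capacities of an arbitrary FSC with rare or full feedback?

> **Question 2:** Is the capacity of a computable FSC a computable real number?

> **Question 3:** Given a rational FSC and a rational $\lambda$, is $C>\lambda$ or $C<\lambda$ semidecidable?

Without feedback, Question 2 is the problem of [4, Section 4.2], and Question 3 is [4, Question 6].

## 4. A Coding Theorem for All FSCs

**Theorem 6.** *Consider any FSC with any initial state, and let the feedback be rare or full. For every $R>0$ that is not a level,*
$$
\lim_{n\to\infty}\pi_n(R,k_n)=v\big(\{T:\ c(T)>R\}\big).\tag{3}
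$$
*Consequently, for every $0\le\varepsilon<1$,*
$$
C_\varepsilon=\max_{\mathcal T:\ v(\mathcal T)\ge1-\varepsilon}\ \ \min_{T\in\mathcal T}c(T).\tag{4}
$$

Formula (4) follows from (3), the monotonicity of $v$ and $\pi_n$, and $v(\{\mathcal S\})=1$. With full feedback, reports are superfluous, so we may take $k_n=\lfloor\sqrt n\rfloor$. It therefore suffices to prove (3) for rare feedback.

### 4.1. Sustaining the Upper Capacity

We first show that from a suitable state, rates close to the upper capacity can be maintained indefinitely. Let $\mathcal K$ be a closed set of an FSC $V$ with feedback map $\phi$, and put $\Delta=|\mathcal K|2^{|\mathcal K|}$.

**Definition 7.** A *loop* of length $N$ in $\mathcal K$ consists of a nonempty family $\mathcal G$ of nonempty subsets of $\mathcal K$ and distributions $P_G$ on $\mathbb F_N$ for $G\in\mathcal G$. Whenever $P_G(f)>0$ and $h\in\mathcal Z^N$, the set $G[f,h]$ must be contained in a member of $\mathcal G$. The *rate* of the loop is
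$$
r=\frac1N\Big(\min_{s\in G\in\mathcal G}I_N(P_G|s)-\log\Delta\Big).
$$

Suppose that $r>R+\delta$ with $R,\delta>0$. The loop defines a random code with $L$ blocks of length $N$ and $\lceil2^{LNR}\rceil$ messages.

For each message $m$, block $j$, and $G\in\mathcal G$, draw an independent strategy $F_{m,j,G}\sim P_G$. The encoder starts with a set $G_1\in\mathcal G$. In block $j$ it uses $f=F_{m,j,G_j}$ and observes $h$. It then takes for $G_{j+1}$ the first member of $\mathcal G$ that contains $G_j[f,h]$.

Let $q_{s,G}=\sum_fP_G(f)V_s(\cdot|f)$. From the output blocks $\mathbf y_1,\dots,\mathbf y_L$, the receiver computes
$$
\Lambda(m)=\prod_{j=1}^L\frac1\Delta\sum_{(s,G):\,s\in G\in\mathcal G}\frac{V_s(\mathbf y_j|F_{m,j,G})}{q_{s,G}(\mathbf y_j)},
$$
omitting terms with denominator zero. We say that $m$ *passes* if $\Lambda(m)\ge2^{LN(R+\delta)}$.

**Lemma 8.** *(a) For every initial state of $V$, inside $\mathcal K$ or not, the probability that some untransmitted message passes is at most $2^{-LN\delta}$.*

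*(b) If the initial state lies in $G_1$, then the state after $j$ blocks lies in $G_{j+1}$ for all $j\le L$, and the transmitted message passes with probability $1-O(1/L)$.*

*Proof.* The strategies of an untransmitted message $m$ are independent of the outputs. Hence $\mathbb E\Lambda(m)\le1$, and (a) follows from Markov's inequality and the union bound.

The first claim of (b) holds by the choice of the sets $G_j$. For the second, keep in the $j$th factor only the term given by $G_j$ and the true state at the start of the block. The logarithm of this term, including the factor $1/\Delta$, takes finitely many values. Given the past, its mean is at least $Nr$. Chebyshev's inequality for martingale differences completes the proof. ∎

**Lemma 9.** *Every loop in $\mathcal K$ has rate at most $\overline C(\mathcal K)$. There are loops of lengths $N=1,2,\dots$ whose rates tend to $\overline C(\mathcal K)$.*

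*Proof.* The first claim follows from Lemma 8 and Fano's inequality. For the second, write $u=\overline C(\mathcal K)$.

For each $n$, take an initial state and a random strategy $F$ attaining $\overline I_n$. Let $\mu_{n,t}$ be the joint law of the state $S_t$ and the residual strategy $F_t$ at time $t$. The pair $(S_t,F_t)$ is a Markov chain on the compact space $\mathcal K\times\mathbb F$. Its kernel does not depend on $n$ and maps continuous functions to continuous functions. Hence the averages $\nu_n=\frac1n\sum_{t<n}\mu_{n,t}$ converge weakly, along a subsequence, to an invariant law $\nu$.

For a law $\mu$ of the initial pair, put $J_N(\mu)=I(S_0,F_0;Y^N)$. This is a continuous concave function of the marginal of $\mu$ on $\mathcal K\times\mathbb F_N$. Since conditioning reduces entropy,
$$
I(F;Y_{t+1}^{t+N}|Y^t)\le H(Y_{t+1}^{t+N})-H(Y_{t+1}^{t+N}|S_t,F_t)=J_N(\mu_{n,t}).
$$
Apply the chain rule with blocks of length $N$ and add the results for all $N$ offsets. This gives
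$$
N\overline I_n\le\sum_{t<n}J_N(\mu_{n,t})+N^2\log|\mathcal Y|\le nJ_N(\nu_n)+N^2\log|\mathcal Y|.
$$
Thus $J_N(\nu)\ge Nu$ for every $N$.

Let $\nu(s)$ be the state marginal of $\nu$, and let $\nu_s$ be the law of the strategy given $s$. Then
$$
Nu\le J_N(\nu)\le\log|\mathcal K|+\sum_s\nu(s)I_N(\nu_s|s).
$$
Each $I_N(\nu_s|s)$ is at most $\overline I_N=Nu+o(N)$. Therefore
$$
I_N(\nu_s|s)\ge Nu-o(N)\qquad\text{whenever }\nu(s)>0.\tag{5}
$$

Next let $\lambda$ be the strategy marginal of $\nu$, let $\beta_f$ be the law of the state given $f$, and let $G_f$ be the support of $\beta_f$. Define
$$
\mathcal G=\{G:\ \lambda\{f:G_f=G\}>0\}.
$$
The event $\{S_t\in G_{F_t}\in\mathcal G\}$ has probability one at time $0$ under $\nu$, and by invariance at all times. Hence, for $\lambda$-almost every $f$ and every $h$ with $G_f[f,h]\ne\emptyset$,
$$
G_f[f,h]\subseteq G_{f^h}\in\mathcal G.\tag{6}
$$

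Choose $\eta\in(0,1)$ so small that for every $G\in\mathcal G$ the set
$$
E_G=\{f:\ G_f=G,\ \beta_f(s)\ge\eta\text{ for all }s\in G\}
$$
has $\lambda(E_G)\ge\eta$. Put $P_G=\lambda(\cdot|E_G)$. By (6), the marginals of these distributions on $\mathbb F_N$ form a loop for every $N$.

For $s\in G$ we have $\nu(s)>0$ and $\nu_s\ge\eta^2P_G$ as measures. So $\nu_s$ is a mixture of $P_G$, with weight $\eta^2$, and another distribution. Revealing the component of the mixture gives
$$
I_N(\nu_s|s)\le\eta^2I_N(P_G|s)+(1-\eta^2)\overline I_N+1.
$$
Since $\eta$ does not depend on $N$, (5) yields $I_N(P_G|s)\ge Nu-o(N)$. ∎

### 4.2. Achievability

A loop is guaranteed to work only from certain states. By Lemma 8(a), however, the receiver can detect a failure from any state. A few reports therefore allow the encoder to try again.

**Lemma 10.** *Let $V$ be an FSC all of whose closed sets have upper capacity greater than $R>0$. For every $\varepsilon>0$ there is a $k$ such that, for all large $n$, some $(n,\lceil2^{nR}\rceil,k)$-code with one-bit reports has error probability at most $\varepsilon$ from every initial state.*

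*Proof.* Let $V$ have $d$ states, and choose $R'>R$ below all the upper capacities. By Lemma 9, every minimal closed set $\mathcal K$ contains a loop of rate greater than $R'$, and these loops can be given a common length $N$. In each loop fix a set $G_{\mathcal K}\in\mathcal G$ and a state $s_{\mathcal K}\in G_{\mathcal K}$.

From every state some minimal closed set can be reached, and the states of a minimal closed set can all be reached from one another. Hence from every state some input word of length less than $d$ leads to some $s_{\mathcal K}$ with positive probability.

A *restart* draws a pair $(\mathcal K,w)$ uniformly, where $\mathcal K$ is a minimal closed set and $w$ is an input word of length less than $d$. The encoder sends $w$ and then adopts the loop of $\mathcal K$ with the set $G_{\mathcal K}$. The restart is *lucky* if the state is then $s_{\mathcal K}$. Given the past, each restart is lucky with probability at least some $\theta>0$. The random pairs are part of the code and are known to both terminals.

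Split the message into $K$ packets with $\lceil2^{LNR'}\rceil$ possible values each. Transmission begins with a restart and uses at most $K+K'$ slots of $L$ blocks.

In each slot the encoder sends the first unacknowledged packet, using a fresh random code for the current loop. If some value passes, the receiver stores such a value and acknowledges the packet. The encoder then continues with the same loop and its current set $G$. Otherwise the receiver refuses the packet, and a restart follows.

Fix $K$ and $K'$. By Lemma 8, with probability tending to one as $L\to\infty$, no wrong value ever passes and no packet is refused after a lucky restart. The probability that $K'$ restarts occur and the first $K'$ are all unlucky is at most $(1-\theta)^{K'}$. Outside these exceptional events there are fewer than $K'$ refusals, and all packets are delivered correctly.

Choose $K'$ with $(1-\theta)^{K'}<\varepsilon/(2d)$. Then choose $K$ with $KR'/(K+K')>R$, and let $L$ be the largest integer with $(K+K')(LN+d)\le n$. For large $n$ there are enough messages. The expected sum of the error probabilities over the $d$ initial states is at most $\varepsilon$, so some realization of the random choices works for all of them.

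Finally, every slot ends at an instant in
$$
\{iLN+j:\ 1\le i\le K+K',\ 0\le j\le(K+K')d\}.
$$
Take these as report instants, with a dummy report when no slot ends. Their number is bounded independently of $n$. ∎

*Proof of achievability in Theorem 6.* Let $\mathcal T=\{T:c(T)>R\}$, which we may assume nonempty. Take a probing procedure with $\tau\le t_0$ and success probability at least $v(\mathcal T)-\varepsilon$. The receiver reports each of the first $t_0$ outputs, and the encoder carries out the procedure. Both terminals then know $\tau$ and $\hat T$.

Choose a safe family $\mathcal A\ni\hat T$ with $\gamma(\mathcal A)>R$. From time $\tau$ on, the encoder simulates $W^{\mathcal A}$, starting with the set $\hat T$. If the tracked set becomes empty, it sends arbitrary inputs. The terminals use a code from Lemma 10 of length $n-t_0$ and rate strictly between $R$ and $\gamma(\mathcal A)$, restricted in the random construction to $\lceil2^{nR}\rceil$ messages.

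If $S_\tau\in\hat T$, the simulated channel is exactly $W^{\mathcal A}$ started in $(S_\tau,\hat T)$. The probability of correct decoding is therefore at least $(v(\mathcal T)-\varepsilon)(1-\varepsilon)$.

As further report instants we take all those needed for any of the finitely many pairs $(\tau,\hat T)$. Their total number is bounded in $n$, and hence eventually at most $k_n$. Letting $\varepsilon\to0$ gives $\liminf_n\pi_n(R,k_n)\ge v(\mathcal T)$. ∎

For fixed $\varepsilon$ this scheme feeds back a bounded number of bits in its reports. So Theorem 6 also holds if the reports are limited to $k_n$ bits in total.

### 4.3. Converse

Let $R>0$ not be a level. Choose $R_0\in(0,R)$ such that $[R_0,R]$ contains no level, and put
$$
\delta=(R-R_0)/4,\qquad \mathcal T=\{T:c(T)>R\}=\{T:c(T)>R_0\}.
$$

We first construct one reference distribution for all guarded channels. Let $\mathcal A$ be safe and let $\sigma$ be a state of $W^{\mathcal A}$. The memoryless channel $f\mapsto W^{\mathcal A}_\sigma(\cdot|f)$ from $\mathbb F_N$ to $\mathcal Y^N$ has an optimal output distribution. The divergence of every row from this distribution is at most the capacity of that channel [12, Theorem 4.5.1].

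Let $q$ be the average of all these output distributions and the uniform distribution. The number $\Delta'$ of terms does not depend on $N$. If $\sigma$ lies in a closed set $\mathcal K$ of $W^{\mathcal A}$, then
$$
D\big(W^{\mathcal A}_\sigma(\cdot|f)\,\big\|\,q\big)\le\overline I_N(\mathcal K)+\log\Delta'\qquad\text{for all }f.\tag{7}
$$
By (1), we can fix $N$ such that
$$
\overline I_N(\mathcal K)+\log\Delta'+\log|\mathcal S|\le\rho:=N(R_0+\delta)\tag{8}
$$
for every closed set $\mathcal K$ of a guarded channel with $\overline C(\mathcal K)\le R_0$.

Define the *reward* of a block by
$$
g(x^N,y^N)=\log\frac{\max_{s\in\mathcal S}W_s(y^N|x^N)}{q(y^N)}.
$$
It is bounded on the blocks that can occur. We write $g_j$ for the reward of the $j$th block.

**Lemma 11.** *Let $f\in\mathbb F$ and $\emptyset\ne T\subseteq\mathcal S$. Suppose that under $f$, from every initial state in $T$, almost surely $\limsup_{\ell}\frac1\ell\sum_{j\le\ell}g_j>\rho$. Then $T\in\mathcal T$.*

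*Proof.* Let $\mathcal A$ consist of all nonempty sets $T[f,h]$ with $h\in\mathcal Z^*$. The input $f(h)$ is safe at $T[f,h]$. So $\mathcal A$ is a safe family containing $T$.

Start from a uniformly chosen state in $T$, and let $h_t$ be the feedback word at time $t$. Then $(S_t,T[f,h_t])$ is the state process of $W^{\mathcal A}$ under $f$, and no input is ever replaced. By the definition of $T[f,h]$, every state of $W^{\mathcal A}$ is visited with positive probability.

Suppose that $T\notin\mathcal T$. Then $\gamma(\mathcal A)\le R_0$, so $W^{\mathcal A}$ has a closed set $\mathcal K$ with $\overline C(\mathcal K)\le R_0$. With positive probability the process enters $\mathcal K$, and it then stays there.

Consider a block that starts in $(s,T')\in\mathcal K$ with residual strategy $f'$. By Jensen's inequality,
$$
\sum_{y^N}W_s(y^N|f')\log\frac{\sum_{s'}W_{s'}(y^N|f')}{W_s(y^N|f')}\le\log|\mathcal S|.
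$$
Together with (7) and (8), this bounds the conditional mean reward of the block by $\rho$. The strong law for bounded martingale differences now gives $\limsup_\ell\frac1\ell\sum_{j\le\ell}g_j\le\rho$ almost surely on the event of entering $\mathcal K$. This is a contradiction. ∎

*Proof of the converse in Theorem 6.* Take optimal codes along a subsequence on which $\pi_n(R,k_n)$ tends to its limit superior. Continue each encoder with a constant input after time $n$, and let $B=\lceil n/N\rceil$.

*Step 1: Correct decoding requires a large reward.* Given any message, the probability of an output word of $B$ blocks is at most $\prod_j2^{g_j}q(\mathbf y_j)$. Summing over the disjoint decoding sets gives
$$
\Pr\Big\{\text{correct decoding},\ \sum_{j\le B}g_j\le n(R-\delta)\Big\}\le2^{-n\delta}.\tag{9}
$$

*Step 2: A stationary limit.* Let $\beta_j$ be the law of $S_{jN}$ given the message and $Y^{jN}$. Let $F_j\in\mathbb F$ be the strategy that the encoder would follow after time $jN$ if all later reports took fixed dummy values. Then $\omega_j=(\beta_j,F_j)$ lies in the compact space $\Omega$ of pairs consisting of a state distribution and a strategy.

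Define a Markov kernel $\Pi$ on $\Omega$ as follows. From $(\beta,f)$, draw $y^N$ with probability $\sum_s\beta(s)W_s(y^N|f)$. Then move to the posterior law of the new state and the residual strategy.

The kernel maps continuous functions to continuous functions. Indeed, the posterior is continuous wherever the probability of $y^N$ is positive, and the contribution of $y^N$ tends to zero with that probability. We write $\Pr_\omega$ and $\mathbb E_\omega$ for this chain, with its inputs and outputs, started at $\omega$. For $\omega=(\beta,f)$, these are the inputs and outputs of $W$ under $f$ with initial state drawn from $\beta$.

Given the message and the past outputs, the code moves according to $\Pi$ in every block that contains no report instant. Let $\nu_n$ be the average of the laws of $\omega_0,\dots,\omega_{B-1}$. For continuous $\psi$,
$$
\Big|\int(\Pi\psi-\psi)\,d\nu_n\Big|\le\frac{2(k_n+1)}B\|\psi\|_\infty\longrightarrow0.
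$$
Passing to a further subsequence, $\nu_n$ converges weakly to a $\Pi$-invariant law $\nu$.

*Step 3: Long-run rewards in the limit.* Start the chain from $\nu$. By Birkhoff's theorem, the time averages of $\mathbb E_{\omega_j}g_1$ converge almost surely to a shift-invariant variable $\Xi$. By the martingale strong law, the averages of the realized rewards have the same limit.

Put $\bar g(\omega)=\mathbb E_\omega\Xi$. The Markov property and martingale convergence give
$$
\bar g(\omega_j)=\mathbb E[\Xi\mid\omega_0,\dots,\omega_j]\longrightarrow\Xi\quad\text{in }L^1.
$$
By stationarity, $\mathbb E|\bar g(\omega_j)-\Xi|$ does not depend on $j$. Hence $\Xi=\bar g(\omega_0)$ almost surely.

So for $\nu$-almost every $\omega=(\beta,f)$, the average reward tends to the constant $\bar g(\omega)$, $\Pr_\omega$-almost surely. If $\bar g(\omega)>\rho$, Lemma 11 shows that the support of $\beta$ belongs to $\mathcal T$.

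Fix $\eta\in(0,1)$ and consider the open set
$$
O=\{(\beta,f):\ \beta(T)>1-\eta\text{ for some }T\in\mathcal T\}.
$$
We have shown that $\bar g\le\rho$ holds $\nu$-almost everywhere outside $O$. Define
$$
\psi_\ell(\omega)=\mathbf 1\{\omega\notin O\}\ \mathbb E_\omega\Big(\frac1\ell\sum_{j\le\ell}g_j-\rho\Big)^+.
$$
The expectation is linear in $\beta$ and depends on only finitely many values of $f$. Thus $\psi_\ell$ is bounded and upper semicontinuous. Weak convergence and bounded convergence yield
$$
\limsup_{n}\int\psi_\ell\,d\nu_n\le\int\psi_\ell\,d\nu\longrightarrow0\qquad(\ell\to\infty).\tag{10}
$$

*Step 4: Return to the codes.* Let $E$ be the event that $\omega_j\notin O$ for all $j<B$. Fix $\ell$. Let $\mathcal J$ consist of the indices $0\le j\le B-\ell$ for which blocks $j+1,\dots,j+\ell$ contain no report instant. Then $B-|\mathcal J|\le\ell(k_n+1)=o(n)$. Since the rewards are bounded,
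$$
\sum_{j\le B}g_j=\sum_{j\in\mathcal J}\frac1\ell\sum_{i\le\ell}g_{j+i}+o(n),
$$
uniformly over all outcomes. On $E$ this is at most $n(R_0+\delta)+U+o(n)$, where
$$
U=\sum_{j\in\mathcal J}\mathbf 1\{\omega_j\notin O\}\Big(\frac1\ell\sum_{i\le\ell}g_{j+i}-\rho\Big)^+,\qquad \mathbb EU\le B\int\psi_\ell\,d\nu_n.
$$
We have $R-\delta=R_0+3\delta$. For large $n$, a total reward above $n(R-\delta)$ on $E$ therefore forces $U>n\delta$. Markov's inequality and (10), with $\ell\to\infty$ taken last, give
$$
\Pr\Big\{E,\ \sum_{j\le B}g_j>n(R-\delta)\Big\}\longrightarrow0.
$$
Together with (9), the probability of correct decoding is at most $\Pr(E^c)+o(1)$.

If $\mathcal T$ is empty, so is $E^c$. Otherwise fix a message. The encoder then chooses each input as a function of the previous outputs. Stop at the first time $jN$ with $j<B$ and $\omega_j\in O$, and name a set $T\in\mathcal T$ with $\beta_j(T)>1-\eta$. If there is no such time, stop at time $BN$ and name any member of $\mathcal T$.

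This is a probing procedure. Averaging over the messages gives $(1-\eta)\Pr(E^c)\le v(\mathcal T)$. Letting $\eta\to0$ completes the proof of Theorem 6. ∎

**Remark 12.** The number of steps in (3) can be exponential in $|\mathcal S|$. Let the channel first move, unobserved, to a state $i\in\{1,\dots,m\}$ with probability $w(i)=2^{i-1}/(2^m-1)$. An input consists of a bit and a nonempty set $A\subseteq\{1,\dots,m\}$. If $i\in A$, the state stays fixed and the bit passes through a binary symmetric channel of capacity $c_A=1-H_2(w(A)/4)$. Otherwise the channel enters an absorbing state, and this and all later outputs are uniform.

Using one set $A$ with $c_A>R$ succeeds with probability tending to $w(A)$. Conversely, suppose that $R$ differs from every $c_A$. Until absorption, the outputs can be generated independently of $i$. By the strong converse for memoryless channels with feedback, correct decoding has vanishing probability unless $i$ belongs to the first set used with $c_A>R$. The limit in (3) is thus $\max\{w(A):c_A>R\}$, or zero if there is no such $A$. It has $2^{|\mathcal S|-2}-1$ steps.

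## 5. Computability Analysis of the Capacity

### 5.1. Rare and Full Feedback

**Theorem 13.** *There is an algorithm that computes all levels $c(T)$ to any prescribed precision from a computable FSC, its zero pattern, and $\phi$. In particular, for every computable FSC with rare or full feedback, every initial state, and every $0\le\varepsilon<1$, the number $C_\varepsilon$ is computable.*

*Proof.* The zero pattern and $\phi$ determine the safe families, the zero patterns of the guarded channels, and their closed sets. By (2), it suffices to compute $\overline C(\mathcal K)$ for one such closed set.

The infimum in (1) gives approximations from above. For each $N$, $\mathcal G$, and $G\in\mathcal G$, the zero pattern determines which strategies may occur in the support of $P_G$ in a loop. Maximizing $\min_{s\in G}I_N(P|s)$ over the distributions on this finite set is a computable operation. Hence the best rate of a loop of length $N$ is computable, uniformly in $N$. By Lemma 9, these rates approximate $\overline C(\mathcal K)$ from below. This proves the first claim.

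For a fixed channel, the zero pattern is a finite object that can be built into the program. So every level is a computable number, and by (4), $C_\varepsilon$ is a level. ∎

For two classes of channels the relevant level can also be selected effectively.

**Corollary 14.** *Let the feedback be rare or full. The capacity of a computable FSC can be computed from its law, its zero pattern, $\phi$, and $s_0$ in each of the following cases.*

*(a) Every state can be reached from every other state. In this case $C_\varepsilon=\overline C(\mathcal S)$ for all $\varepsilon$ and $s_0$, so the strong converse holds.*

*(b) The channel is unifilar, that is, the next state is a function of the state, the input, and the output.*

*Proof.* (a) An encoder can simulate every guarded channel, so $c(T)\le\overline C(\mathcal S)$. For the family $\mathcal A$ of all nonempty sets, every input is safe. Each closed set of $W^{\mathcal A}$ then projects onto a closed set of $W$, which must be $\mathcal S$. Hence $\gamma(\mathcal A)=\overline C(\mathcal S)$, and all levels are equal.

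(b) A probing procedure always knows the state. So $v(\mathcal T)$ is the maximal probability of reaching $\bigcup_{T\in\mathcal T}T$ in a finite Markov decision process. Whether it equals one can be decided from the transition graph. Now (4) is a known finite maximum of minima of computable numbers. ∎

### 5.2. Bounded Feedback

The assumption $k_n\to\infty$ cannot be dropped from Theorem 13. The next result with $k=0$ answers the question of [4].

**Theorem 15.** *For every limsup-computable $\alpha\ge0$ there is a rational FSC, with a specified initial state, whose capacity with bounded feedback equals $\alpha$ for every $k\ge0$. Its output and next state are independent given the input and the current state.*

*Proof.* The case $\alpha=0$ is trivial. Otherwise choose an integer $b>2\alpha$, put $p=\alpha/b$, and choose an integer $\xi\ge2/p$. Take a computable sequence of dyadic rationals $a_i\in[0,1)$ with $\limsup_ia_i=2p$.

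*Step 1: Weights of transcripts.* Take a deterministic counter machine [16] that prints the binary digits of $a_i$ and halts when started with $i$ in its first counter and zero in the others. Each step depends only on the control state and on which counters vanish. It changes each counter by at most one and may print a digit.

Write a configuration as its control state followed by the counters in unary. A *transcript* is a sequence of configurations that starts in an initial configuration, follows the rules for the control state, and ends at the first halting state. The transcripts form a regular language.

For each step $t$ and counter $l$, let $d_{t,l}$ be the written change of the counter minus the prescribed change. A transcript is *genuine* if all $d_{t,l}$ vanish. For each $i$ there is exactly one genuine transcript $w_i$, and $|w_i|>i$. Let $a(w)\in[0,1)$ be the number printed along a transcript $w$, and put
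$$
Q(w)=\prod_{t,l}\frac{\xi^{d_{t,l}}+\xi^{-d_{t,l}}}2.
$$
Then $Q(w)=1$ if $w$ is genuine, and $Q(w)\ge\xi/2\ge1/p$ otherwise. Give a transcript the three weights
$$
u_{\rm good}=a(w),\qquad u_{\rm bad}=1-a(w)+Q(w),\qquad u_{\rm dead}=2^{-|w|},
$$
and give all other words weight zero.

Each weight is a sum over the paths of a finite automaton with non-negative rational transition and final weights. For $Q$, the automaton guesses a sign for each $d_{t,l}$ with weight $1/2$ and collects the powers of $\xi$ letter by letter. It only stores the signs of two adjacent steps. For $a$ and $1-a$, at each printed digit it either selects that digit for good or continues, with weight $1/2$ each. It selects $0$ if no digit was selected.

*Step 2: The channel.* Combine these automata into one with initial state *start* and three kinds of final weights. Multiply all weights by a rational $\kappa>0$ small enough to make them subprobabilities. Send the missing transition probability to a state *idle*, which has final weights zero and is fixed by the letters of the automaton.

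Add states *good*, *bad*, and *dead*, and a letter *end*. From each of the earlier states, *end* leads to these three according to the scaled final weights, and to *start* otherwise. The three new states are fixed by all letters introduced so far. A *round* is a word $w$ followed by *end*. A round that begins in *start* finishes in *good*, *bad*, or *dead* with probability $\kappa^{|w|+1}$ times the respective weight.

Finally, add a letter *hold*, which changes no state and is ignored in rounds, and a letter *reset*, which sends every state except *dead* to *start*. A channel input consists of one of these control letters and $b$ data bits. The output equals the data if the current state is *good*, and is uniform on $\{0,1\}^b$ otherwise. The initial state is *start*.

*Step 3: Achievability without reports.* Fix small $\eta,\varepsilon>0$ and a large integer $J$. Choose a large $i$ with $a_i/2>p-\eta$. A reset followed by sufficiently many rounds $w_i$ leads from any state other than *dead* to *good* with probability at least $p-2\eta$, and to *dead* with probability at most $\varepsilon/J$. Follow it by a data segment of $L$ holds, and repeat this $J$ times.

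By Chebyshev's inequality, with probability at least $1-2\varepsilon$, at least $(p-3\eta)J$ segments arrive unchanged. Choose the data words independently and uniformly. A wrong word agrees with the output on that many segments with probability at most $2^J2^{-bL(p-3\eta)J}$. Letting $L\to\infty$ shows that every rate below $b(p-3\eta)$ is attained with error at most $3\varepsilon$ for all large block lengths. Hence $C\ge bp=\alpha$.

*Step 4: Converse with $k$ reports.* Fix $\eta>0$ with $p+3\eta<1$, and put $p'=p+2\eta$. There is an $A\ge1$ such that for all words
$$
u_{\rm good}\le(p+\eta)(u_{\rm good}+u_{\rm bad}+u_{\rm dead})+A\,u_{\rm dead}.\tag{11}
$$
Indeed, the last term is needed only for the finitely many $w_i$ with $a_i>2(p+\eta)$.

Fix a message. The report instants divide the block into at most $k+1$ intervals $(t,t']$. Condition on the outputs up to time $t$ and on the times up to $t$ at which the state was *good* or *dead*. This determines the inputs in the interval. We claim that if $S_t$ is not *good*, then with conditional probability at least
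$$
\theta=\frac\eta A\cdot\frac{p'(1-p')}4
$$
the state is *good* at no more than $p'(t'-t)$ times of the interval, and $S_{t'}$ is not *good*.

This is clear if $S_t$ is *dead*. Otherwise cut the interval before each reset into nonempty *epochs*. Their outcomes can be generated independently and then ignored after the first death. Given that an epoch does not begin in *dead*, its outcome satisfies
$$
\Pr\{\text{good}\}\le p+\eta+A\Pr\{\text{dead}\}.\tag{12}
$$

For an epoch beginning with a reset, (12) follows by summing (11) over its rounds. Each round $w$ is weighted by $\kappa^{|w|+1}$ times the probability that it begins in *start*.

The first epoch may begin in the middle of a round. The outputs, and hence the inputs, depend on the states only through the times at which the state is *good*. So the conditional law of $S_t$ is obtained by reading the control letters since the last reset (or since time $0$) from *start* and conditioning on being neither *good* nor *dead*. Sum (11) over the rounds of this run that finish after $t$, and divide by the probability of that conditioning event. This probability is at least the probability of entering *good*, *bad*, or *dead* after $t$. So (12) holds here as well.

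If some epoch has $\Pr\{\text{dead}\}>\eta/A$, select the first such epoch and require it to end in *dead*. Otherwise select the last epoch and require it not to end in *good*. By (12), the requirement has probability at least $\eta/A$ in either case.

Each earlier epoch $e$ reaches *good* with probability at most $p'$. The time spent in *good* during these epochs is thus dominated by $\sum_e\ell_eB_e$. Here $\ell_e$ is the length of $e$, and the $B_e$ are independent Bernoulli variables with mean $p'$. If there are earlier epochs, put $Z=\sum_e\ell_e(B_e-p')$. Expanding the fourth moment gives
$$
\mathbb EZ^4\le\frac{(\mathbb EZ^2)^2}{p'(1-p')}.
$$
Since $\mathbb EZ=0$, the Cauchy-Schwarz and Hölder inequalities give
$$
\Pr\{Z\le0\}\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac{p'(1-p')}4.
$$
The claim follows by independence.

Let $E$ be the event that at most $p'n$ channel uses take place in *good*. Applying the claim to all intervals gives $\Pr(E)\ge\theta^{k+1}$. For each message $m$ and output word $y^n$, summing over the state paths in $E$ gives $\Pr\{Y^n=y^n,E\mid m\}\le2^{-b(1-p')n}$. Therefore
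$$
\Pr\{\text{correct decoding},\ E\}\le2^{bp'n}/M.\tag{13}
$$
At any rate above $bp'$, the error probability is at least $\theta^{k+1}-o(1)$. Letting $\eta\to0$ gives $C\le\alpha$. ∎

### 5.3. The Threshold Problem

Theorem 13 produces a finite list that contains the capacity. In general, no algorithm finds the right entry. The obstruction is a form of the value 1 problem for probabilistic automata, cf. [13, 6].

**Theorem 16.** *Consider rational FSCs with arbitrary finite alphabets and rational thresholds $\lambda$.*

*(a) With rare or full feedback, the problem $C>\lambda$ is $\Pi^0_2$-complete.*

*(b) With bounded feedback, it is $\Sigma^0_3$-hard.*

*(c) In all three regimes, neither $C>\lambda$ nor $C<\lambda$ is semidecidable.*

*Proof.* With rare or full feedback, (4) shows that $C>\lambda$ if and only if $v(\{T:c(T)>\lambda\})=1$. The sets with $c(T)>\lambda$ can be enumerated by Theorem 13. So can the probing procedures, together with their rational success probabilities. The value is therefore uniformly lower semicomputable, and the statement that it equals one is $\Pi^0_2$.

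For hardness, let $\mathcal B$ be a recursively enumerable set. Take a counter machine that halts on input $i$ exactly when $|\mathcal B|\ge i$. Use the construction of Theorem 15 with $b=1$ and $\xi=4$, without the reset letter, and with new weights. A word $w_1\#\cdots\#w_m$ consisting of $m\ge1$ transcripts with inputs $i_1,\dots,i_m$ receives
$$
u_{\rm good}=1,\qquad u_{\rm bad}=0,\qquad u_{\rm dead}=\Big(2^{-m}+\sum_l2^{-i_l}\Big)\prod_lQ(w_l).
$$
All other words receive zero. A finite weighted automaton computes these weights by guessing one summand.

If $\mathcal B$ is infinite, $u_{\rm dead}$ can be made arbitrarily small. Then *good* is reached with probability arbitrarily close to one, and $C=1$.

If $\mathcal B$ is finite, then $u_{\rm dead}\ge2^{-|\mathcal B|}$ for every word of the above form. Indeed, either some $w_l$ is genuine and $i_l\le|\mathcal B|$, or $\prod_lQ(w_l)\ge2^m$. So every control word avoids *good* with probability bounded away from zero. Feedback does not change this, since the outputs are pure noise until *good* is reached. As in (13), it follows that $C=0$. Taking $\lambda=1/2$ proves (a) and (c).

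For (b), enumerate sets $\mathcal B_0,\mathcal B_1,\dots$ jointly, with at most one new element per step. Put $a_i=\frac12+2^{-j-2}$ if step $i$ adds an element to $\mathcal B_j$, and $a_i=\frac12$ if it adds none. With $b=1$ and $\xi=8$, the construction of Theorem 15 is effective and gives $C=\frac12\limsup_ia_i$. This exceeds $1/4$ exactly when some $\mathcal B_j$ is infinite. ∎

With $k=0$, the channels of capacity $0$ or $1$ in this proof give negative answers to Questions 5 and 6 of [4].

## 6. Discussion and Open Problems

With rare or full feedback, formula (4) separates the capacity problem of an arbitrary FSC into two parts. The entropic part consists of finitely many levels, which are computable once the zero pattern is known. The other part asks which sets of states can be reached and identified with high probability. For rational channels, all undecidability lies in this finite choice, so it cannot make the capacity value non-computable.

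In the channels of Theorem 15, an encoder with bounded feedback must average over many attempts to reach a good state. The non-computable success probability of an attempt then becomes a rate. With a growing number of reports, the encoder can instead repeat the attempt until it succeeds.

The proof of Lemma 9 uses compactness and gives no rate of convergence. This leaves the following question.

> **Question 4:** What is the computational complexity of approximating the levels of a rational FSC?

The converse uses that reports are absent from almost all blocks. It does not cover codes that may place a positive fraction of report instants freely.

> **Question 5:** If $\phi$ is constant and $k_n=\lfloor\theta n\rfloor$ for a rational $0<\theta<1$, is the capacity of every computable FSC a computable number?
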